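\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Observers and Output Relations in the Analytic Category\\[4pt]
\large A Complete Answer to Problem 7.3/P1 (Jouan)}
\author{Claude}
\date{Autonomous unpublished manuscript}

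\begin{document}
\maketitle

\section*{Summary}
Let $\dot x=f(x)$, $y=h(x)$ be an observable smooth or analytic system on a compact manifold. Jouan's problem asks whether a $C^r$ observer forces a relation $L_f^nh=\varphi(h,\dots,L_f^{n-1}h)$ with $\varphi$ of class $C^r$. Borisevich recently gave a smooth counterexample for $1\le r\le\infty$, leaving open the analytic category and the case $r=0$. We settle all remaining cases. For analytic systems the answer is positive for every finite $r$: observability and compactness alone give a $C^r$ relation, of an order that depends on $r$. It is negative for $r=\infty$ and $r=\omega$: a rotation of the sphere with one rational output has a global analytic observer, while its $C^r$ relations all have order at least $4r-3$. For smooth systems the answer is negative even for $r=0$: there is a single-output system with a global analytic observer for which no function $\varphi$ exists at all. The positive result is a special case of a necessary and sufficient condition for an analytic system on a compact manifold, observable or not, to have relations of every finite smoothness.

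\section{Introduction}

A relation
\begin{equation}\label{eq:relation}
L_f^nh=\varphi\circ\Phi_n,\qquad \Phi_n:=(h,L_fh,\dots,L_f^{n-1}h),
\end{equation}
says that all outputs of a system solve one explicit differential equation $y^{(n)}=\varphi(y,\dots,y^{(n-1)})$. High-gain observers are built from such an equation, and Jouan asked for a converse \cite[Problem~7.3]{BM04}. Borisevich \cite[Theorem~4.3]{Bor26} found a $C^\infty$ system on the circle, with two outputs and a $C^\infty$ observer, for which $\varphi$ can be continuous but never Lipschitz. That output is flat at a point, so the example has no analytic counterpart.

The analytic category behaves differently. Even where no $\Phi_n$ is an immersion, further derivatives of the output can be traded for further smoothness of $\varphi$. We prove that, for an observable analytic system on a compact manifold, this trade reaches every finite smoothness. We then show that it may have to go on forever, even in the presence of an analytic observer.

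Section~\ref{sec:main} states the results. Section~\ref{sec:finite} proves the positive part through a finite generation theorem for families of analytic functions. Section~\ref{sec:counter} contains the counterexamples and can be read independently.

\section{Problem formulation}\label{sec:problem}

We consider
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad y=h(x)\in\R^p
\end{equation}
on a compact connected manifold $X$. The system is \emph{smooth} if $X,f,h$ are $C^\infty$, and \emph{analytic} if they are $C^\omega$. Two states are \emph{indistinguishable} if they generate the same output for $t\ge0$. The system is \emph{observable} if each indistinguishability class is a point.

A \emph{$C^r$ observer} consists of an open set $V\subseteq\R^N$, a $C^r$ equation $\dot z=F(z,y)$ on $V$, and a continuous map $\theta:V\to X$, subject to the following requirement. For all $x(0)\in X$ and all $z(0)\in V$, the solution remains in $V$ for $t\ge0$ and the distance from $\theta(z(t))$ to $x(t)$ tends to $0$. By compactness the choice of distance is immaterial. We call the observer \emph{analytic} if $F$ is analytic on $V\times\R^p$ and $\theta$ is analytic too. Such an observer is a $C^r$ observer for every $r\in\{0,1,\dots,\infty,\omega\}$.

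A \emph{relation of order $n\ge1$} is a function $\varphi$ for which \eqref{eq:relation} holds on $X$. It is a \emph{$C^r$ relation} if $\varphi$ is $C^r$ on a neighbourhood of $\Phi_n(X)$ in $\R^{pn}$.

\begin{question}[Jouan, Problem 7.3/P1 of \cite{BM04}]\label{q:jouan}
If an observable smooth (resp.\ analytic) system has a $C^r$ observer, must it have a $C^r$ relation?
\end{question}

\section{Literature}

The systematic study of \eqref{eq:relation} at singular points of $\Phi_n$ is due to Jouan and Gauthier \cite{JG96}; see also Gauthier and Kupka \cite{GK01}. For analytic systems they obtain smooth relations from an ascending chain property, which holds when the singularities of some $\Phi_n$ have finite multiplicity. Finite multiplicity concerns the complexification of $\Phi_n$ and does not follow from observability. Multiplying an output by $x_1^2+x_2^2$ is a familiar way to see this, and our sphere example uses the same device. We claim no priority for the local failure of the chain property. The example adds a global analytic observer and a lower bound on the order. Continuous and Lipschitz relations for analytic systems follow from a standard Noetherian argument, recalled in Section~\ref{sec:discussion}. For related work on immersion into canonical forms see \cite{HAO18,Ham26}. We know of no earlier theorem giving $C^r$ relations for all finite $r$ from observability alone.

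The closest work to our proof is that of Bierstone, Milman and Paw\l ucki \cite[Theorem~1.2]{BMP96}. For a fixed semiproper analytic map $\Psi$ with compact image and a given $r$, they find $\ell$ such that a $C^\ell$ function which is formally a composite with $\Psi$ to order $\ell$ is a $C^r$ function of $\Psi$. Applied directly to our problem this is circular: $\ell$ depends on $\Phi_n$, while the $n$ needed for formal compositeness depends on $\ell$. From their proof we take the induction on dimension, the use of finitely many points in each fibre, and the use of \L ojasiewicz inequalities. The circle is broken by Lemma~\ref{lem:lift}, a version of their Proposition~6.1 in which formal compositeness is required only to order $r$, and by enlarging the map at each step of the induction.

Our observers end with an angle tracker whose error moves in one direction only. That idea is taken from \cite[Section~4.4.2]{Bor26}. The first stage there is a Kazantzis--Kravaris/Luenberger filter \cite{KK98,AP06} with a cutoff. We use running Fourier averages instead, and a tracker that tolerates their errors, so that no cutoff is needed.

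\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Every observable analytic system on a compact manifold has a $C^r$ relation for every finite $r$.
\item[(b)] There is an observable analytic system on $S^2$, with $p=1$ and with an analytic observer, all of whose $C^r$ relations, $1\le r<\infty$, have order at least $4r-3$. It has no $C^\infty$ relation, and hence no analytic one.
\item[(c)] There is an observable smooth system on $S^1$, with $p=1$ and with an analytic observer, that has no relation of any order, continuous or not.
\end{enumerate}
\end{theorem}

The answer to Question~\ref{q:jouan} is therefore as follows.
\begin{center}\small
\begin{tabular}{@{}lcccc@{}}
\toprule
System & $r=0$ & $1\le r<\infty$ & $r=\infty$ & $r=\omega$\\
\midrule
smooth & no, by (c) & no \cite{Bor26} & no \cite{Bor26} & no, by (c)\\
analytic & yes, by (a) & yes, by (a) & no, by (b) & no, by (b)\\
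\bottomrule
\end{tabular}
\end{center}

Part (a) follows from a criterion that does not assume observability. A function is \emph{$r$-flat} on a set if it vanishes there together with all its partial derivatives of order at most $r$. Let $\cA$ be the unital $\R$-algebra generated by the components of all the $L_f^kh$. For an indistinguishability class $E$, let $I_E^r$ be the ideal of elements of $\cA$ that are $r$-flat on $E$, and put
\begin{equation}\label{eq:mu}
\mu_r:=\sup_E\ \dim_\R\cA/I_E^r .
\end{equation}

\begin{theorem}\label{thm:criterion}
An analytic system on a compact manifold has a $C^r$ relation for every finite $r$ if and only if $\mu_r<\infty$ for every finite $r$.
\end{theorem}

For an observable system each $E$ is a point, so $\mu_r\le\binom{\dim X+r}{r}$. Thus Theorem~\ref{thm:criterion} implies Theorem~\ref{thm:main}(a).

\section{Relations of finite smoothness}\label{sec:finite}

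\subsection{The setting}

The dynamics play no part until Section~\ref{sec:back}. Let $Q\subset\R^d$ be a finite union of pairwise disjoint closed cubes, and let $\cG$ be a nonempty family of analytic functions on an open set $\Omega\supset Q$. Write $\cA$ for the unital algebra generated by $\cG$. A \emph{class} is a maximal subset of $Q$ on which every $g\in\cG$ is constant, and $\mu_r$ is defined by \eqref{eq:mu}. A \emph{tuple} is a map $\Psi=(g_1,\dots,g_m):\Omega\to\R^m$ with all $g_i\in\cG$. It is \emph{separating} if its fibres in $Q$ are the classes.

\begin{theorem}[Finite generation]\label{thm:fg}
Suppose that $\mu_r<\infty$ for all $r$. Then for each finite $r$ there is a tuple $\Psi$ such that every $g\in\cG$ agrees on $Q$ with $\psi\circ\Psi$ for some $\psi\in C^r(\R^m)$.
\end{theorem}

We use Frisch's theorem \cite{Fri67} that the ring of germs of real analytic functions along a closed box is Noetherian. It follows that the ring $\cO(Q^\ell)$ of germs along $Q^\ell$ is Noetherian for every $\ell$.

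We call a set or map \emph{definable} if it is globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. The restriction to $Q$ of a function analytic on $\Omega$ is definable. So is anything obtained from definable objects by a first-order formula, for instance a derivative or a finite supremum. The following facts are in van den Dries and Miller \cite[Section~4]{DM96}. In them $j\ge1$ is any integer, and $\dim\emptyset=-\infty$.
\begin{enumerate}
\item[(D1)] A definable family of nonempty sets has a definable choice function. The members of a definable family of finite sets have bounded cardinality.
\item[(D2)] Given finitely many definable maps on a definable set, the set has a finite partition into definable $C^j$ submanifolds on which each map is $C^j$ and of constant rank. The image of a piece has dimension equal to this rank. Dimension is preserved by closure and by definable bijections, and $\dim(\overline S\setminus S)<\dim S$ for definable $S\neq\emptyset$.
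\item[(D3)] A definable function on $(0,1]$ is $O(t^{-\rho})$ as $t\to0$, for some integer $\rho$. If $v,v'$ are continuous definable functions on a compact set and $v$ vanishes wherever $v'$ does, then $|v|^\rho\le C|v'|$ for some positive integer $\rho$ and some $C$.
\item[(D4)] Every closed definable subset of $\R^m$ is the zero set of a definable $C^j$ function on $\R^m$.
\end{enumerate}

\subsection{Jets of a fixed order}

\begin{lemma}\label{lem:jets}
Separating tuples exist. If $\mu_r<\infty$, there is a separating tuple $\Psi$ with the following property: for every class $E$ and every $a\in\cA$, there is a polynomial $P$ such that $a-P\circ\Psi$ is $r$-flat on $E$.
\end{lemma}
\begin{proof}
The ideal of $\cO(Q^2)$ generated by the functions $g(x)-g(x')$, $g\in\cG$, is generated by finitely many of them. The corresponding $g$ form a separating tuple $\Psi_0$.

Let $\ell=\mu_r$. To $a\in\cA$ attach the vector $Ja=(\partial^\alpha a(x_i))_{i\le\ell,\,|\alpha|\le r}$ of analytic functions of $(x_1,\dots,x_\ell)$. The $\cO(Q^\ell)$-module generated by all the $Ja$ is generated by finitely many of them, say $Ja_1,\dots,Ja_k$. Enlarge $\Psi_0$ to a tuple $\Psi$ in which $a_1,\dots,a_k$ are polynomials.

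Fix a class $E$. For $x\in E$, the elements that are $r$-flat at $x$ form a subspace of $\cA/I_E^r$. These subspaces have zero intersection and lie in a space of dimension at most $\ell$. Hence there are $x_1,\dots,x_\ell\in E$, possibly repeated, such that an element of $\cA$ which is $r$-flat at these points is $r$-flat on $E$. Given $a\in\cA$, evaluate an identity $Ja=\sum_ic_iJa_i$ at $(x_1,\dots,x_\ell)$. With the resulting real numbers $c_i$, the function $a-\sum_ic_ia_i$ is $r$-flat at $x_1,\dots,x_\ell$, and so on $E$.
\end{proof}

\subsection{The lifting lemma}

Given a map $\Psi:\Omega\to\R^m$, write $Q_Y=Q\cap\Psi^{-1}(Y)$, and $Q_\eta=Q_{\{\eta\}}$. The point of the next lemma is that the large integer $M$, which depends on $\Psi$, does not occur in hypothesis (ii).

\begin{lemma}\label{lem:lift}
Let $\Psi:\Omega\to\R^m$ be analytic, let $r\ge1$, and let $Y\subseteq\Psi(Q)$ be nonempty, compact and definable. There are a compact definable set $W\subset Y$ with $\dim W<\dim Y$ and an integer $M\ge2r$ with the following property. Suppose that $u\in C^M(\Omega)$ and that
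\begin{enumerate}
\item[(i)] $u$ is $M$-flat on $Q_W$;
\item[(ii)] for every $\eta\in Y$ there is a polynomial $P$ such that $u-P\circ\Psi$ is $r$-flat on $Q_\eta$.
\end{enumerate}
Then there is $\psi\in C^r(\R^m)$ such that $u-\psi\circ\Psi$ is $r$-flat on $Q_Y$.
\end{lemma}

\begin{proof}
\emph{A formula for the polynomial.} Let $\Pi$ be the space of polynomials of degree at most $r$ on $\R^m$, and let $\ell=\dim\Pi$. A descending chain of subspaces of $\Pi$ drops at most $\ell$ times. So for each $\eta\in Y$ there are $p_1(\eta),\dots,p_\ell(\eta)\in Q_\eta$ such that, for $P\in\Pi$, $r$-flatness of $P\circ\Psi$ at these points implies $r$-flatness on $Q_\eta$. This is a first-order condition, so by (D1) we may take the maps $p_i:Y\to Q$ definable. Put
\[
J_\eta v=\bigl(\partial^\alpha v(p_i(\eta))\bigr)_{i\le\ell,\,|\alpha|\le r},\qquad A_\eta P=J_\eta(P\circ\Psi)\quad(P\in\Pi).
\]
Let $B_\eta$ be the Moore--Penrose inverse of $A_\eta$ in the monomial basis. It is definable in $\eta$, and $A_\eta B_\eta A_\eta=A_\eta$. For $u$ satisfying (ii), set $P_\eta=B_\eta J_\eta u\in\Pi$. Then
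\begin{equation}\label{eq:fibre}
u-P_\eta\circ\Psi\ \text{ is $r$-flat on }Q_\eta .
\end{equation}
Indeed, the polynomial $P$ in (ii) may be replaced by its Taylor polynomial of degree $r$ at $\eta$, so we may assume $P\in\Pi$. Then $J_\eta u=A_\eta P$, whence $A_\eta(P_\eta-P)=0$. By the choice of the $p_i$, the function $(P_\eta-P)\circ\Psi$ is $r$-flat on $Q_\eta$.

\emph{The exceptional set.} Let $k=\dim Y$. By (D2), partition $Y$ into $C^{r+1}$ submanifolds on which the $p_i$ and $B$ are $C^{r+1}$. Also partition $Q_Y$ into $C^1$ submanifolds on which $\Psi$ has constant rank. Let $W$ be the closure of the union of
\begin{itemize}
\item the pieces of $Y$ of dimension less than $k$;
\item the sets $\overline S\setminus S$, where $S$ is a piece of $Y$ of dimension $k$;
\item the images of the pieces of $Q_Y$ on which $\Psi$ has rank less than $k$.
\end{itemize}
Then $W\subset Y$ is compact and definable, and $\dim W<k$. The set $\Sigma=Y\setminus W$ is open in $Y$ and coincides with a single piece near each of its points. It is therefore a $k$-dimensional $C^{r+1}$ submanifold on which the $p_i$ and $B$ are $C^{r+1}$.

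If $x_0\in Q_\Sigma$, the restriction of $\Psi$ to the piece of $Q_Y$ through $x_0$ is, near $x_0$, a submersion into $\Sigma$. Hence there is a $C^1$ map $\sigma$, defined near $\Psi(x_0)$ in $\Sigma$, with
\begin{equation}\label{eq:section}
\sigma(\Psi(x_0))=x_0,\qquad \sigma(\eta)\in Q_\eta .
\end{equation}

\emph{Definition of $\psi$.} Let $T$ be the set of points of $\R^m$ that have a neighbourhood on which the nearest point $\nu(\xi)$ of $Y$ to $\xi$ is unique, belongs to $\Sigma$, and is a $C^r$ function of $\xi$. The set $T$ is open, definable and disjoint from $W$. It contains $\Sigma$ by the tubular neighbourhood theorem.

By (D4), choose definable $C^r$ functions $v_0,v_1\ge0$ with zero sets $Y$ and $\R^m\setminus T$. Their common zero set is $W$. Let $\chi_0$ be a semialgebraic $C^r$ function equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. On $\R^m\setminus W$ define
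\[
\chi=\chi_0\Bigl(\frac{v_0}{v_0+v_1}\Bigr),\qquad T_0=\Bigl\{\frac{v_0}{v_0+v_1}\le\frac23\Bigr\}.
\]
Then $\chi=1$ near $\Sigma$. Moreover $\chi=0$ outside $T_0$, and $T_0$ is contained in $T$ and closed in $\R^m\setminus W$. Put
\[
\psi(\xi)=\chi(\xi)\,P_{\nu(\xi)}(\xi)\quad(\xi\in T),\qquad \psi(\xi)=0\quad(\xi\notin T).
\]
On $T$ this has the form
\begin{equation}\label{eq:psi}
\psi=\sum_{i\le\ell,\ |\alpha|\le r}b_{i\alpha}\cdot(\partial^\alpha u)\circ\pi_i,\qquad \pi_i=p_i\circ\nu,
\end{equation}
where $b_{i\alpha}$ and $\pi_i$ are definable, $C^r$, and independent of $u$ and $M$. So $\psi$ is $C^r$ on $\R^m\setminus W$ whenever $M\ge2r$.

\emph{Decay at $W$.} If $W=\emptyset$, take $M=2r$ and omit this step. Otherwise let $\delta(\xi)=\dist(\xi,W)$. On the compact set $T_0\cap\{t\le\delta\le1\}$, the derivatives of order at most $r$ of the $b_{i\alpha}$ and $\pi_i$ are bounded, and the least bound is a definable function of $t$. By (D3) there is an integer $\rho\ge1$ such that all these derivatives are $O(\delta^{-\rho})$ on $T_0$ as $\delta\to0$. After increasing $\rho$, (D3) also gives
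\[
\dist(x,Q_W)^\rho\le C\,\delta(\Psi(x))\qquad(x\in Q).
\]
The integer $\rho$ depends on neither $u$ nor $M$.

For $\xi\in T$ we have $|\nu(\xi)-\xi|\le\delta(\xi)$, because $W\subset Y$. Hence $\delta(\nu(\xi))\le2\delta(\xi)$. Since $\Psi\circ\pi_i=\nu$, it follows that $\dist(\pi_i(\xi),Q_W)=O(\delta(\xi)^{1/\rho})$. By (i) and Taylor's formula,
\[
(\partial^\beta u)\circ\pi_i=O\bigl(\delta^{(M-2r)/\rho}\bigr)\qquad(|\beta|\le2r).
\]
A derivative of \eqref{eq:psi} of order at most $r$ is a finite sum of products. Each product contains one such factor, one derivative of some $b_{i\alpha}$, and at most $r$ derivatives of components of $\pi_i$. Choose
\[
M=2r+\rho\bigl((r+1)\rho+2\bigr).
\]
Then every derivative of $\psi$ of order at most $r$ is $O(\delta^2)$ on $\R^m\setminus W$ as $\delta\to0$. A function that is $O(\delta^2)$ and is extended by zero to $W$ is differentiable at each point of $W$, with derivative zero. By induction on the order, $\psi\in C^r(\R^m)$ and $\psi$ is $r$-flat on $W$.

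\emph{Flatness.} Both $u$ and $\psi\circ\Psi$ are $r$-flat on $Q_W$. Let $x_0\in Q_\Sigma$ and take $\sigma$ from \eqref{eq:section}. For $x$ in a small ball about $x_0$ in $\R^d$, put $\eta(x)=\nu(\Psi(x))$ and $q(x)=\sigma(\eta(x))$. The map $q$ is $C^1$ and fixes $x_0$, so $|x-q(x)|=O(|x-x_0|)$. Since $\chi=1$ near $\Sigma$,
\[
u(x)-\psi(\Psi(x))=(u-P_\eta\circ\Psi)(x)\quad\text{with }\eta=\eta(x).
\]
For this value of $\eta$, the function $u-P_\eta\circ\Psi$ is $r$-flat at $q(x)$ by \eqref{eq:fibre}. Its derivatives of order $r+1$ are bounded near $x_0$, uniformly for $\eta\in\Sigma$ near $\Psi(x_0)$, because $P_\eta$ is continuous on $\Sigma$ and $M\ge r+1$. Taylor's formula at $q(x)$ gives
\[
u(x)-\psi(\Psi(x))=O(|x-q(x)|^{r+1})=O(|x-x_0|^{r+1}).
\]
The left side is a $C^r$ function of $x$, so it is $r$-flat at $x_0$.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Theorem~\ref{thm:fg}]
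Let $\cU^M$ be the space of $u\in C^M(\Omega)$ such that, for every class $E$, there is $a\in\cA$ with $u-a$ $M$-flat on $E$. These spaces decrease with $M$ and contain $\cG$. If $\Psi$ is any tuple and $\psi\in C^M(\R^m)$, then $\psi\circ\Psi\in\cU^M$: take $a=P\circ\Psi$, where $P$ is the Taylor polynomial of degree $M$ of $\psi$ at the point $\Psi(E)$.

We prove the following statement for every compact definable $Z\subseteq Q$ that is a union of classes.
\begin{quote}
$(*)$ For each $r\ge1$ there are $M\ge r$ and a tuple $\Psi$ such that, for every $u\in\cU^M$, some $C^r$ function $\psi$ makes $u-\psi\circ\Psi$ $r$-flat on $Z$.
\end{quote}
The theorem follows from the case $Z=Q$. The images of $Z$ under two separating tuples are in definable bijection, so they have a common dimension $e(Z)$. We use induction on $e(Z)$. For $Z=\emptyset$ there is nothing to prove.

Let $Z\neq\emptyset$ and fix $r$. Take $\Psi$ from Lemma~\ref{lem:jets} for this $r$. Apply Lemma~\ref{lem:lift} to $Y=\Psi(Z)$, for which $Q_Y=Z$, and call the resulting set and integer $W$ and $M_1$. The set $Z_1=Q_W$ is a compact definable union of classes with $e(Z_1)=\dim W<e(Z)$. Apply $(*)$ to $Z_1$ with $M_1$ in place of $r$. This gives $M\ge M_1$ and a second tuple $\Psi_1$.

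Let $u\in\cU^M$. There is a $C^{M_1}$ function $\psi_1$ such that $u_1=u-\psi_1\circ\Psi_1$ is $M_1$-flat on $Z_1$. Thus $u_1$ satisfies hypothesis (i) of Lemma~\ref{lem:lift}. Also $u_1\in\cU^{M_1}\subseteq\cU^r$, so by Lemma~\ref{lem:jets} it satisfies hypothesis (ii) for the \emph{original} tuple $\Psi$. We obtain a $C^r$ function $\psi$ such that
\[
u-\psi_1\circ\Psi_1-\psi\circ\Psi
\]
is $r$-flat on $Z$. This is $(*)$ for $Z$, with the concatenated tuple $(\Psi_1,\Psi)$.
\end{proof}

\subsection{Return to systems}\label{sec:back}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Outputs are analytic in time. Two states are therefore indistinguishable exactly when all the $L_f^kh$ agree at them.

\emph{Sufficiency.} Cover $X$ by the images of finitely many closed cubes under analytic coordinate parametrizations, and place the domains of these parametrizations disjointly in $\R^d$, $d=\dim X$. This gives an analytic local diffeomorphism $\kappa:\Omega\to X$ with $\kappa(Q)=X$. Let $\cG$ consist of the components of the $L_f^kh\circ\kappa$. Its classes are the sets $Q\cap\kappa^{-1}(E)$, and $a\circ\kappa$ is $r$-flat on such a set if and only if $a$ is $r$-flat on $E$. So the numbers $\mu_r$ are unchanged, and Theorem~\ref{thm:fg} applies. For given $r$, its tuple consists of components of $\Phi_n\circ\kappa$ once $n$ is large. The components of $L_f^nh\circ\kappa$ belong to $\cG$, and \eqref{eq:relation} follows with $\varphi\in C^r(\R^{pn},\R^p)$.

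\emph{Necessity.} Let $\varphi$ be a $C^r$ relation of order $n$, with $r\ge1$. After a cutoff, $\varphi$ is defined on $\R^{pn}$ and has compact support. The vector field $(\xi_2,\dots,\xi_n,\varphi(\xi))$ on $(\R^p)^n$ then has a complete $C^r$ flow, and $\Phi_n$ maps trajectories of $f$ to its trajectories. If $\phi_t$ is the flow of $f$, it follows that $h\circ\phi_t$ is a $C^r$ function of $\Phi_n$ for each $t$.

Fix a class $E$; the map $\Phi_n$ is constant on it. Let $\mathcal V$ be the algebra of $r$-jet fields along $E$ of all $C^r$ functions of $\Phi_n$. By Taylor's formula at $\Phi_n(E)$, we have $\dim\mathcal V\le\binom{pn+r}{r}$. In particular $\mathcal V$ is closed under pointwise limits. It contains the jet fields of the components of $h\circ\phi_t$ for all $t$, and hence all their derivatives in $t$. At $t=0$ these are the jet fields of the components of the $L_f^kh$. So $\cA/I_E^r$ embeds in $\mathcal V$, and $\mu_r\le\binom{pn+r}{r}$.
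\end{proof}

The same argument applies to systems that are weakly observable in the sense of Hermann and Krener \cite{HK77}, with no rank condition.

\begin{corollary}\label{cor:weak}
Let \eqref{eq:sys} be an analytic system on a manifold that need not be compact, and suppose that the common level sets of the $L_f^kh$, $k\ge0$, are discrete. For every compact set $K$ and every finite $r$, there are $n$ and $\varphi\in C^r(\R^{pn},\R^p)$ with $L_f^nh=\varphi\circ\Phi_n$ on $K$.
\end{corollary}
\begin{proof}
Choose $\kappa$ as above with $\kappa(Q)\supseteq K$. The classes in $Q$ are compact and discrete, hence finite. They are the fibres of a separating tuple, so by (D1) they have at most $\ell$ points for some $\ell$. Then $\mu_r\le\ell\binom{d+r}{r}$, and Theorem~\ref{thm:fg} applies.
\end{proof}

\begin{example}[Analyticity alone is not enough]
On the torus let $\dot x_1=1$, $\dot x_2=0$ and $h=a(x_1)\sin x_2$, where $a(x_1)=1/(2-\cos x_1)$. Differentiating a $C^1$ relation with respect to $x_2$ at $x_2=0$ would give $a^{(n)}=\sum_{j<n}c_ja^{(j)}$ with constant $c_j$. This is impossible, since $a$ has infinitely many nonzero Fourier coefficients. Here the circle $\{x_2=0\}$ is a class and $\mu_1=\infty$.
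\end{example}

\section{The counterexamples}\label{sec:counter}

Both systems have $2\pi$-periodic outputs. For such an output write
\[
\bar y=\frac1{2\pi}\int_0^{2\pi}y(t)\,dt,\qquad c=\frac1{2\pi}\int_0^{2\pi}y(t)e^{-it}\,dt .
\]
In both cases these two numbers determine the initial state, and the observer uses nothing else. A relation, on the other hand, has to account for the whole output.

\subsection{The systems}

\paragraph{The sphere.} On $S^2=\{(\zeta,s)\in\CC\times\R:|\zeta|^2+s^2=1\}$ let
\begin{equation}\label{eq:sphere}
\dot\zeta=i\zeta,\qquad\dot s=0,\qquad
h=s+4|\zeta|^2\operatorname{Re}\frac{\zeta}{2-\zeta}
=s+\zeta\bar\zeta\sum_{k\ge1}2^{1-k}(\zeta^k+\bar\zeta^k).
\end{equation}
This system is analytic. The initial state $(\zeta_0,s)$ gives $\bar y=s$ and $c=|\zeta_0|^2\zeta_0$, so the system is observable.

\paragraph{The circle.} On $S^1=\R/2\pi\Z$ let $\dot x=1$. For $n\ge1$ put $x_n=2^{-n}$, and choose a $C^\infty$ function $\beta_n$ supported in $[0.9x_n,1.1x_n]$ with $\beta_n(x_n)=1$. These supports are disjoint. On $[0,2\pi)$ set
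\begin{equation}\label{eq:circle}
h(x)=\beta_0(x)+\sum_{n\ge1}\alpha_n(x-x_n)^n\beta_n(x).
\end{equation}
Here $\alpha_n>0$ is so small that the $n$th term has $C^n$ norm at most $2^{-n}$, which makes the sum $C^\infty$. The $C^\infty$ function $\beta_0$ is supported in $[2,3]$ and is chosen so that $h_1:=\frac1{2\pi}\int_0^{2\pi}h(x)e^{-ix}dx\neq0$. The initial state $x(0)$ gives $c=h_1e^{ix(0)}$, so the system is observable.

\subsection{The observer}

\begin{lemma}[Tracking with an error]\label{lem:track}
Let $c\in\CC\setminus\{0\}$, and let $\epsilon:[0,\infty)\to\R$ be a $C^1$ function with
\[
\dot\epsilon=\bigl|c(1-e^{i\epsilon})+\Delta(t)\bigr|^4,\qquad \Delta(t)=O(1/t)\ \text{ as }t\to\infty .
\]
Then $\epsilon(t)$ converges to an element of $2\pi\Z$.
\end{lemma}
\begin{proof}
For $j\in\Z$ let $\epsilon_j(t)=2\pi j-t^{-1/2}$. There is $t_1>0$, independent of $j$, such that $t\ge t_1$ and $\epsilon(t)=\epsilon_j(t)$ imply
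\[
\dot\epsilon(t)\le\bigl(|c|t^{-1/2}+|\Delta(t)|\bigr)^4<\tfrac12t^{-3/2}=\dot\epsilon_j(t).
\]
Choose $j$ with $\epsilon(t_1)<\epsilon_j(t_1)$. The strict inequality rules out a first time at which $\epsilon$ reaches $\epsilon_j$. So $\epsilon$ is bounded above. It is nondecreasing, and hence has a finite limit $\epsilon_\infty$. Then $\dot\epsilon\to|c|^4|1-e^{i\epsilon_\infty}|^4$, and this limit must be zero.
\end{proof}

On $V=(0,\infty)\times\R\times\CC\times\R\subset\R^5$, with state $(\tau,a,w,b)$, consider
\begin{equation}\label{eq:obs}
\dot\tau=1,\qquad \dot a=\frac{y-a}\tau,\qquad \dot w=iw+\frac{y-w}\tau,\qquad
\dot b=1+\bigl|w-Re^{ib}\bigr|^4,
\end{equation}
where $R=\sqrt{|w|^2+\tau^{-2}}$. The right side is real analytic on $V\times\R$. Define
\[
S=\tfrac12\Bigl(\sqrt{(a+1)^2+\tau^{-2}}-\sqrt{(a-1)^2+\tau^{-2}}\Bigr).
\]
The strict triangle inequality for the points $(a,1/\tau)$ and $(\pm1,0)$ gives $|S|<1$. Hence
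\[
\theta_{S^2}=\bigl(\sqrt{1-S^2}\,e^{ib},\,S\bigr),\qquad \theta_{S^1}=b-\arg h_1\pmod{2\pi}
\]
are analytic maps from $V$ to $S^2$ and to $S^1$.

\begin{proposition}\label{prop:observer}
Equation \eqref{eq:obs} is an analytic observer for the sphere system with estimate $\theta_{S^2}$, and for the circle system with estimate $\theta_{S^1}$.
\end{proposition}
\begin{proof}
Fix arbitrary initial states of the plant and of the observer. We have $\tau=\tau(0)+t>0$, the equations for $a$ and $w$ are linear, and $\dot b$ is bounded on bounded time intervals. So the solution exists in $V$ for all $t\ge0$. Direct differentiation gives
\[
\frac d{dt}(\tau a)=y,\qquad \frac d{dt}(\tau we^{-it})=ye^{-it}.
\]
The right sides are $2\pi$-periodic with means $\bar y$ and $c$. Therefore
\[
a=\bar y+O(1/t),\qquad we^{-it}=c+O(1/t),\qquad R=|c|+O(1/t).
\]
If $c\neq0$, put $\epsilon=b-t-\arg c$. Then $e^{-it}(w-Re^{ib})=c(1-e^{i\epsilon})+O(1/t)$, and Lemma~\ref{lem:track} yields
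\begin{equation}\label{eq:lock}
b-t-\arg c\longrightarrow0\pmod{2\pi}.
\end{equation}

On the circle, $c\neq0$ and $t+\arg c=x(t)+\arg h_1$ modulo $2\pi$. So \eqref{eq:lock} is the required convergence.

On the sphere, $S\to\frac12(|s+1|-|s-1|)=s$, and therefore $\sqrt{1-S^2}\to|\zeta_0|$. If $\zeta_0=0$, this proves convergence whatever $b$ does. If $\zeta_0\neq0$, then $c\ne0$ and $\arg c=\arg\zeta_0$, and \eqref{eq:lock} gives $\sqrt{1-S^2}\,e^{ib}-\zeta_0e^{it}\to0$.
\end{proof}

\subsection{The obstruction}

\begin{proposition}\label{prop:sphere}
If the system \eqref{eq:sphere} has a $C^r$ relation of order $n$, where $1\le r<\infty$, then $n\ge4r-3$.
\end{proposition}
\begin{proof}
Use $\zeta$ as a coordinate near the north pole, where $s=\sqrt{1-\zeta\bar\zeta}$, and expand analytic functions in powers of $\zeta$ and $\bar\zeta$. The operator $L_f$ multiplies $\zeta^k\bar\zeta^{\,l}$ by $i(k-l)$. The series $g=h-1$ is divisible by $\zeta\bar\zeta$, and so is every $L_f^jg$. The coefficient of $\zeta^{k+1}\bar\zeta$ in $L_f^jg$ is $(ik)^j\gamma_k$, with the convention $0^0=1$, where
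\[
\gamma_0=-\tfrac12,\qquad\gamma_k=2^{1-k}\quad(k\ge1).
\]

Let $\varphi$ be a $C^r$ relation of order $n$. Let $P$ be its Taylor polynomial of degree $r$ at $\Phi_n(0)=(1,0,\dots,0)$, written in terms of the displacement from that point. Its constant term is $L_f^nh(0)=0$. Denote its linear coefficients by $c_0,\dots,c_{n-1}\in\R$. Since $\Phi_n-\Phi_n(0)=(g,\dots,L_f^{n-1}g)=O(|\zeta|^2)$,
\[
L_f^ng-P(g,L_fg,\dots,L_f^{n-1}g)=o(|\zeta|^{2r}).
\]
The left side is analytic, so its coefficients of total degree at most $2r$ vanish. The nonlinear terms of $P$ produce multiples of $(\zeta\bar\zeta)^2$ and contribute nothing to $\zeta^{k+1}\bar\zeta$. With $q(\lambda)=\lambda^n-\sum_{j<n}c_j\lambda^j$ we obtain
\[
q(ik)\gamma_k=0\qquad(0\le k\le2r-2).
\]
The real monic polynomial $q$ thus vanishes at the $4r-3$ points $ik$, $|k|\le2r-2$.
\end{proof}

\begin{proposition}\label{prop:circle}
The system with output \eqref{eq:circle} has no relation of any order.
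\end{proposition}
\begin{proof}
The output vanishes near $x=4$ and has a zero of order exactly $n$ at $x_n$. Hence $\Phi_n(x_n)=0=\Phi_n(4)$, whereas $L_f^nh(x_n)=n!\,\alpha_n\neq0=L_f^nh(4)$.
\end{proof}

Propositions~\ref{prop:observer}, \ref{prop:sphere} and \ref{prop:circle} prove parts (b) and (c) of Theorem~\ref{thm:main}.

\begin{remark}[An observer without a clock]
The unbounded state $\tau$ can be avoided at the price of more outputs. Add $s$ and $|\zeta|^2\zeta$ to the output of \eqref{eq:sphere}, so that $p=4$, and use
\[
\dot\vartheta=\cos\vartheta-s,\qquad
\dot b=1+\bigl||\zeta|^2\zeta-(1-s^2)\sin\vartheta\,e^{ib}\bigr|^4,\qquad
\theta=(\sin\vartheta\,e^{ib},\cos\vartheta)
\]
on $V=\R^2$. Both states are angles. The solution $\vartheta$ is monotone and trapped between equilibria, so $\cos\vartheta\to s$. This settles convergence at the poles. If $|s|<1$, the equilibria are simple and $\sin\vartheta\to\pm|\zeta_0|$ exponentially. Lemma~\ref{lem:track} then applies to $\epsilon=b-t-\arg(\pm\zeta_0)$ and gives convergence.

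The added outputs, minus their values at the north pole, are divisible by $\zeta\bar\zeta$ and contain no term $\zeta^{k+1}\bar\zeta$ with $k\ge2$. So the proof of Proposition~\ref{prop:sphere}, applied to the component $h$, still gives $q(ik)=0$ for $2\le|k|\le2r-2$. Hence $n\ge4r-6$, and again there is no $C^\infty$ relation.
\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Why the Lipschitz obstruction is special to smooth systems.} For any analytic system on a compact manifold, consider the ideals of $\cO(Q^2)$ generated by the components of $\Phi_n(\kappa(x))-\Phi_n(\kappa(x'))$. They stabilize, so for large $n$ we have $|L_f^nh(x)-L_f^nh(x')|\le C|\Phi_n(x)-\Phi_n(x')|$ on $X^2$. A Lipschitz relation therefore always exists, and the obstruction of \cite{Bor26} cannot occur. By Theorem~\ref{thm:main}(a), an observable analytic system has no obstruction at any finite smoothness either. The sphere has $C^r$ relations for all finite $r$, and their least order tends to infinity with $r$.

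\paragraph{Dimension two is the least possible in (b).} On the circle the finite multiplicity argument of \cite{JG96} applies. For an observable analytic system some component $g$ of $h$ is nonconstant, so the analytic germs at any point $x_0$ form a finite module over the Noetherian ring $\R\{g-g(x_0)\}$. The germs of analytic functions of $\Phi_n$ form an increasing chain of submodules, which stabilizes. This gives an analytic relation near $x_0$, and applying $L_f$ gives relations of all higher orders on the same neighbourhood. By compactness one order $n$ serves everywhere, and by Lemma~\ref{lem:jets} we may take $\Phi_n$ injective. A partition of unity on $\R^{pn}$ then yields a $C^\infty$ relation.

\paragraph{What is not claimed.} The observers converge from all initial conditions, as the problem requires, but we assert neither stability nor a uniform rate. The proof of Theorem~\ref{thm:main}(a) gives no explicit upper bound on the order, because \L ojasiewicz exponents enter at each step of the induction. Proposition~\ref{prop:sphere} shows that a general bound must grow at least linearly in $r$. We do not know whether linear growth always suffices.

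\begin{thebibliography}{99}
\bibitem{AP06} V.~Andrieu and L.~Praly, On the existence of a Kazantzis--Kravaris/Luenberger observer, \emph{SIAM J. Control Optim.} 45 (2006), 432--456.
\bibitem{BMP96} E.~Bierstone, P.~D.~Milman and W.~Paw\l ucki, Composite differentiable functions, \emph{Duke Math. J.} 83 (1996), 607--620; arXiv:alg-geom/9506001.
\bibitem{BM04} V.~D.~Blondel and A.~Megretski (eds.), \emph{Unsolved Problems in Mathematical Systems and Control Theory}, Princeton University Press, 2004. Problem~7.3, by Ph.~Jouan.
\bibitem{Bor26} A.~Borisevich, \emph{A Categorical Approach to Four Problems in Control Theory}, arXiv:2611.37540, 2026.
\bibitem{DM96} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{Fri67} J.~Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, \emph{Invent. Math.} 4 (1967), 118--138.
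\bibitem{GK01} J.-P.~Gauthier and I.~Kupka, \emph{Deterministic Observation Theory and Applications}, Cambridge University Press, 2001.
\bibitem{Ham26} H.~Hammouri, Differentially observable systems and normal form, \emph{ESAIM Control Optim. Calc. Var.} 32 (2026), article~31.
\bibitem{HAO18} H.~Hammouri, F.~S.~Ahmed and S.~Othman, Observer design based on immersion technics and canonical form, \emph{Systems Control Lett.} 114 (2018), 19--26.
\bibitem{HK77} R.~Hermann and A.~J.~Krener, Nonlinear controllability and observability, \emph{IEEE Trans. Automat. Control} 22 (1977), 728--740.
\bibitem{JG96} Ph.~Jouan and J.-P.~Gauthier, Finite singularities of nonlinear systems. Output stabilization, observability and observers, \emph{J. Dynam. Control Systems} 2 (1996), 255--288.
\bibitem{KK98} N.~Kazantzis and C.~Kravaris, Nonlinear observer design using Lyapunov's auxiliary theorem, \emph{Systems Control Lett.} 34 (1998), 241--247.
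\end{thebibliography}

\end{document}
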